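# Exact finite-sample dimension learning for arbitrary low-rank signals in Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many rules for choosing the dimension of a data matrix ask whether its trailing eigenvalues are too unequal to be noise. Their law depends on the unknown signal, so these rules are usually calibrated by large-sample or strong-signal approximations. We consider a real $n\times m$ matrix that is the sum of an arbitrary signal of rank at most $k$ and independent white Gaussian noise of unknown variance. We prove that the consecutive ratios of the eigenvalues after the $k$th are jointly stochastically smaller than those of an $(n-k)\times(m-k)$ matrix of pure noise. The bound is sharp and holds for every $n$, $m$ and $k<\min(n,m)$. It gives the exact size of the Bartlett–Lawley, Johnson–Graybill and eigenvalue-ratio tests, and the exact worst-case overestimation probabilities of the profile likelihood with any deterministic penalty. We also construct sequential $p$-values that dominate independent uniform variables beyond the true rank. The resulting estimate exceeds the rank by $j$ or more with probability at most $\alpha^j$. For $n\le m$, the comparison extends to Gaussian noise with unknown row covariance, given an independent nonsingular Wishart estimate of that covariance up to scale.

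**Keywords:** dimension estimation; least favourable distribution; noncentral Wishart distribution; principal component analysis; profile likelihood; stochastic order.

## 1. Introduction

Let $X\in\mathbb R^{n\times m}$ be a data matrix of the form

$$X=WL+\zeta Z, \tag{1}$$

where $W\in\mathbb R^{n\times k}$, $L\in\mathbb R^{k\times m}$, the noise level $\zeta>0$ is unknown, and $Z$ has independent standard normal entries. The signal $B=WL$ may be deterministic or random, provided that it is independent of $Z$. In particular, the latent vectors in $L$ may be heavy-tailed, clustered or serially dependent. The aim is to learn the effective rank, that is, the rank of $B$.

Deng and Craiu [1] start from such a decomposition and then take $L$ to be Gaussian, which gives probabilistic principal component analysis [2]. They show that its profile likelihood never decreases with the candidate dimension, and they choose the dimension by a vote over penalties. Any such choice depends on how far the likelihood can rise after the true dimension has been passed. The answer involves all the singular values of $B/\zeta$. Earlier work has handled these nuisance parameters in three ways.

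The first is asymptotic. Tests for the equality of the smallest eigenvalues go back to Bartlett [3] and Lawley [4], and have high-dimensional versions [5–7]. These limits assume that the signal is well separated from the noise. The Gaussian model is singular where a component vanishes, and the usual expansions fail there [8].

The second is to act as if the $k$ components were infinitely strong. The trailing eigenvalues then behave like those of an $(n-k)\times(m-k)$ noise matrix. This calibration was proposed for the Johnson–Graybill test [9] of multiplicative interaction in two-way tables [10,11], and it underlies the simple parametric bootstrap of Forkman and Piepho [12]. Sheena and Takemura [13] derived the same limit for covariance matrices. To our knowledge, it has not been proved to control the level in model (1) at finite signal strength.

The third is to seek finite-sample results. Interlacing bounds each trailing eigenvalue by its pure-noise counterpart (compare [14]), and coordinatewise stochastic monotonicity of noncentral Wishart eigenvalues was established recently [15]. Such comparisons do not control scale-invariant statistics, which have eigenvalues in both the numerator and the denominator. Carter and Srivastava [16] proved monotonicity of the power of the sphericity test in the population eigenvalue ratios, which concerns the hypothesis $k=0$. Choi, Taylor and Tibshirani [17] obtained conditional tests in model (1). Their tests are exact for known $\zeta$ and for a null hypothesis involving the sample singular vectors. They also note that the independence of $p$-values required by their stopping rule had not been established.

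Here we prove that the infinite-signal calibration is least favourable for every statistic that increases with the consecutive ratios of the trailing eigenvalues. This cannot be shown by increasing the signal alone, because the ratios are not monotone in its strength. We instead magnify the signal together with the noise in its column space. The rate at which each log-eigenvalue then grows is the overlap of its eigenvector with that space, and we show that these overlaps are correctly ordered in conditional mean. That step combines the eigenvector dynamics of Bru [19] and of Bourgade and Yau [20] with a posterior martingale of the kind used in stochastic localization [21].

Section 2 relates the profile likelihood to an order on spectra. Section 3 states the comparison theorem and its consequences for dimension learning, and Section 4 discusses their scope. The main proofs are in Appendices A and B.

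## 2. The profile likelihood and an order on spectra

Model (1) is preserved by transposition, so we assume $n\le m$. Let $\hat\lambda_1>\dots>\hat\lambda_n>0$ be the eigenvalues of $XX^T$. Up to a constant, the profile log-likelihood of [1,2] is

$$l_p(q)=-\frac m2\Big\{\sum_{i\le q}\log\hat\lambda_i+(n-q)\log\frac{\sum_{i>q}\hat\lambda_i}{n-q}\Big\},\qquad 0\le q\le n-1 .$$

We use it as a criterion without assuming that $L$ is Gaussian. For a vector $x_1>\dots>x_r>0$, define the *shares*

$$t_j(x)=\frac{x_j}{x_j+\dots+x_r},\qquad 1\le j\le r-1 .$$

Direct substitution gives

$$l_p(q)-l_p(q-1)=g_{n-q+1}\big(t_q(\hat\lambda)\big),\qquad g_r(t)=-\frac m2\Big\{\log(rt)+(r-1)\log\frac{r(1-t)}{r-1}\Big\}. \tag{2}$$

Since $g_r'(t)=m(rt-1)/\{2t(1-t)\}$, the function $g_r$ increases from $0$ to $\infty$ on $[1/r,1)$.

For two such vectors, write $x\preceq x'$ if

$$\frac{x_1'}{x_1}\ge\frac{x_2'}{x_2}\ge\dots\ge\frac{x_r'}{x_r}\ge1 .$$

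On a logarithmic scale, the scree plot of $x'$ is then higher and steeper everywhere than that of $x$. Call a statistic $T$ *monotone* if $x\preceq x'$ implies $T(x)\le T(x')$.

**Proposition 2.1.** *The following statistics are monotone and scale invariant:*

1. *the ratios $x_j/x_{j+1}$, as used in [22];*
2. *the shares $t_j(x)$, including the Johnson–Graybill statistic $t_1(x)$;*
3. *every Schur-convex function of $x/\sum_i x_i$, including the Bartlett–Lawley statistic $r\log(\sum_i x_i/r)-\sum_i\log x_i$ and John's statistic $\sum_i x_i^2/(\sum_i x_i)^2$.*

*Proof.* Part 1 is immediate, and part 2 follows from $1/t_j=\sum_{i\ge j}x_i/x_j$. For part 3, note that

$$\frac{x_{j+1}+\dots+x_r}{x_1+\dots+x_r}=\prod_{i\le j}\{1-t_i(x)\}. \tag{3}$$

Increasing all the shares therefore moves the normalized vector upwards in the majorization order. ∎

*Remark 1.* The data in [1] are centred by rows and columns. Expressed in orthonormal bases of contrasts, a doubly centred matrix again satisfies (1), with dimensions $(n-1)\times(m-1)$. The results for model (1) thus allow arbitrary additive row and column effects.

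## 3. Effective rank selection by comparison with pure noise

Throughout, $\mu_1>\dots>\mu_{n-k}$ are the eigenvalues of $DD^T$, where $D$ is an $(n-k)\times(m-k)$ standard Gaussian matrix. We write $\hat\lambda_{>k}=(\hat\lambda_{k+1},\dots,\hat\lambda_n)$.

### 3.1. The comparison theorem

**Theorem 3.1.** *Let $0\le k<n\le m$. In model (1), for any signal of rank at most $k$ that is independent of $Z$, there is a coupling such that $\hat\lambda_{>k}\preceq\zeta^2\mu$ almost surely. In particular, under this coupling,*

$$\frac{\hat\lambda_{k+j}}{\hat\lambda_{k+j+1}}\le\frac{\mu_j}{\mu_{j+1}}\qquad\text{for all }j=1,\dots,n-k-1 .$$

*If $B=bB_0$, with $B_0$ fixed of rank $k$, then $\hat\lambda_{>k}$ converges in distribution to $\zeta^2\mu$ as $b\to\infty$.*

The proof is in Appendix A. The bound is approached as the signal grows, but the approach need not be monotone.

**Proposition 3.2.** *Let $n=m=5$, $k=3$ and $X=b\,\mathrm{diag}(1,1,1,0,0)+Z$. For all sufficiently small $b>0$, the expectation of $\hat\lambda_4/(\hat\lambda_4+\hat\lambda_5)$ is strictly smaller than it is at $b=0$.*

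This proposition and the results of the next two subsections are proved in Appendix B.

### 3.2. Tests and penalized likelihood estimators

In this subsection, suprema are over all $\zeta>0$ and all signals of rank at most $k$ in model (1).

**Corollary 3.3.** *Let $k\le n-2$, and let $T$ be continuous, monotone and scale invariant. For every $c$,*

$$\sup\ \Pr\{T(\hat\lambda_{>k})>c\}=\Pr\{T(\mu)>c\}.$$

Thus the pure-noise quantile is the smallest valid critical value. This justifies the calibration of [10–12] at every sample size.

*Remark 2.* A limit theorem for $T(\mu)$ now gives the asymptotic size uniformly over signals. For example, fix $n$ and let $m\to\infty$. Comparing $2\{l_p(n-1)-l_p(k)\}$ with the $\chi^2$ law on $(n-k+2)(n-k-1)/2$ degrees of freedom gives a test whose size converges to the nominal level. No separation condition or moment condition on $L$ is needed.

Next, let $\mathrm{pen}(q)$ be any deterministic penalty, such as that of AIC or BIC. Let $\hat k$ be the largest maximizer of $l_p(q)-\mathrm{pen}(q)$ over $0\le q\le n-1$. Its pure-noise counterpart $\hat k_0$ is the largest maximizer of

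$$\sum_{j=1}^{q-k}g_{n-k-j+1}\big(t_j(\mu)\big)-\mathrm{pen}(q),\qquad k\le q\le n-1. \tag{4}$$

**Corollary 3.4.** *For every $q>k$, $\ \sup\Pr(\hat k\ge q)=\Pr(\hat k_0\ge q)$.*

The right side contains no unknown parameter. The worst-case overestimation of any deterministic penalty can therefore be computed from noise alone.

### 3.3. A sequential strategy to estimate the effective rank

For $0\le q\le n-2$, let $G_q$ be the survival function of the first share $t_1$ for an $(n-q)\times(m-q)$ pure-noise matrix. Then

$$p_q=G_q\big(t_{q+1}(\hat\lambda)\big)$$

is a $p$-value for the hypothesis that the rank is at most $q$. By (2), it assesses the gain in profile likelihood from adding one more component.

**Theorem 3.5.** *In model (1) with rank at most $k\le n-2$, there is a coupling with independent uniform variables $U_k,\dots,U_{n-2}$ on $(0,1)$ such that $p_q\ge U_q$ for all $q\ge k$, almost surely. Consequently, the estimate $\tilde k$ of Algorithm 1 satisfies*

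$$\Pr(\tilde k\ge k+j)\le\alpha^j\quad(j\ge1),\qquad \mathrm E(\tilde k-k)_+\le\frac{\alpha}{1-\alpha}.$$

> **Algorithm 1.** Sequential estimation of the effective rank.
>
> *Require:* the eigenvalues $\hat\lambda$ and a level $\alpha\in(0,1)$.
>
> 1. For $q=0,1,\dots,n-2$, compute $p_q$.
> 2. Return the first $q$ with $p_q>\alpha$ as $\tilde k$.
> 3. If there is no such $q$, return $\tilde k=n-1$.

In particular, $\tilde k$ is a lower confidence bound for the rank with coverage at least $1-\alpha$.

*Remark 3.* The StrongStop rule [18], used in [17], controls overestimation when the null $p$-values are independent and uniform. Its overestimation event depends only on the null $p$-values and is preserved when they decrease. By Theorem 3.5, its guarantee holds for the $p_q$, with $\zeta$ unknown.

*Remark 4.* Algorithm 1 detects components down to the usual spectral threshold. Fix $k$ and $\alpha$, let $n/m\to\gamma\in(0,1]$, and let $B$ have singular values $\theta_i\zeta\sqrt m$ with fixed $\theta_1\ge\dots\ge\theta_k>\gamma^{1/4}$. By [23], for $i\le k$,

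$$n\,t_i(\hat\lambda)\to\frac{(1+\theta_i^2)(\gamma+\theta_i^2)}{\theta_i^2}>(1+\sqrt\gamma)^2$$

in probability. The corresponding critical values, multiplied by $n$, converge to $(1+\sqrt\gamma)^2$. Hence $\liminf\Pr(\tilde k=k)\ge1-\alpha$.

### 3.4. Correlated noise with a control sample

Suppose now that

$$X=WL+\zeta\Phi^{1/2}Z,\qquad E\sim\mathrm{Wishart}_n(\nu,\Phi), \tag{5}$$

where $\Phi$ is an unknown positive definite matrix and $WL$, $Z$ and $E$ are independent. The matrix $E$ may come from control observations whose noise covariance agrees with that of the data only up to scale.

**Theorem 3.6.** *Assume (5) with $0\le k<n\le\min(m,\nu)$. Let $\hat\lambda$ now denote the ordered roots of $\det(XX^T-\lambda E)=0$. Let $\mu$ denote those of $\det(DD^T-\mu E_0)=0$, where $E_0\sim\mathrm{Wishart}_{n-k}(\nu,I)$ is independent of $D$. Then Theorem 3.1 and Corollary 3.3 hold with these definitions.*

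The proof is in Appendix A.

## 4. Concluding remarks

In white Gaussian noise, the eigenvalues that remain after $k$ components are removed are stochastically no more unequal than noise with $k$ fewer rows and columns. This holds for every signal of rank at most $k$. Weak, non-Gaussian or dependent latent factors therefore cannot inflate the level of a monotone, scale-invariant test calibrated on that noise.

The assumptions on the noise remain restrictive. We have not treated heavy-tailed noise, unknown noise correlation without a control sample, or the scaling of rows by their sample standard deviations. The penalty of Deng and Craiu depends on the data, so Corollary 3.4 does not cover their voting estimator. Our finite-sample guarantees concern overestimation only, since avoiding underestimation requires a lower bound on the signal, as in Remark 4.

## Appendix A. Comparison with pure noise

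### A.1. Lemmas

Let $K_r=\{v\in\mathbb R^r:v_1\ge\dots\ge v_r\ge0\}$. Then $x\preceq x'$ means $\log x'-\log x\in K_r$, with logarithms taken coordinatewise.

The first lemma has two settings. In both, the inner product is $\langle x,y\rangle=\operatorname{tr}(x^Ty)$.

* **(a)** The space is $\mathcal V=\mathbb R^{n\times m}$ with $n\le m$. Orthogonal matrices act by $x\mapsto UxV^T$, and $S(x)=xx^T$.
* **(b)** The space $\mathcal V$ consists of the symmetric $n\times n$ matrices. The action is $x\mapsto UxU^T$, and $S(x)=x$.

Let $\ell_1(x)\ge\dots\ge\ell_n(x)$ be the eigenvalues of $S(x)$. On the open set $\mathcal O$ where they are distinct, the eigenprojections $\Pi_j(x)=u_ju_j^T$ are smooth.

**Lemma A.1 (ordered overlaps).** *Let $Y\in\mathcal V$ satisfy $\ell_q(Y)>\ell_{q+1}(Y)$ for some $1\le q<n$. Let $P$ project onto the span of the $q$ leading eigenvectors of $S(Y)$. Let $Y'$ be the image of $Y$ under the action of independent Haar orthogonal matrices, and put $P'=UPU^T$. Define*

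$$\Gamma(x)=\frac{\mathrm E\,[P'e^{\langle Y',x\rangle}]}{\mathrm E\,[e^{\langle Y',x\rangle}]},\qquad f_j(x)=\operatorname{tr}\{\Gamma(x)\Pi_j(x)\}.$$

*Then $f(x)=(f_1(x),\dots,f_n(x))\in K_n$ for every $x\in\mathcal O$.*

*Proof.* **Step 1: symmetry.** The function $\Gamma$ is smooth, with $0\le\Gamma\le I$ and $\operatorname{tr}\Gamma=q$. Acting on $x$ conjugates $\Gamma(x)$ by $U$.

The action of $U=I-2u_ju_j^T$ fixes $x$. In setting (a), we take $V$ to be the reflection in the matching right singular vector. Hence $\Gamma(x)$ commutes with each $\Pi_j(x)$, and on $\mathcal O$,

$$\Gamma=\sum_j f_j\Pi_j,\qquad 0\le f_j\le1,\qquad\sum_jf_j=q. \tag{6}$$

**Step 2: a Markov generator.** Let $\partial_a$ denote derivatives along an orthonormal basis of $\mathcal V$. First-order perturbation theory gives

$$\partial_a\Pi_j=\sum_{i\ne j}\frac{u_i^T(\partial_aS)u_j}{\ell_j-\ell_i}\,(u_iu_j^T+u_ju_i^T).$$

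Thus $\operatorname{tr}(\Pi_i\partial_a\Pi_j)=0$ for all $i$ and $j$. Differentiating this identity, we may define

$$Q_{ij}=\frac12\sum_a\operatorname{tr}(\Pi_i\,\partial_a^2\Pi_j)=-\frac12\sum_a\operatorname{tr}(\partial_a\Pi_i\,\partial_a\Pi_j). \tag{7}$$

The matrix $Q$ is symmetric, and its rows sum to zero because $\sum_j\Pi_j=I$. For $i\ne j$,

$$Q_{ij}=\frac{\sum_a\{u_i^T(\partial_aS)u_j\}^2}{(\ell_i-\ell_j)^2}=
\begin{cases}\dfrac{\ell_i+\ell_j}{(\ell_i-\ell_j)^2}&\text{in setting (a)},\\[3mm]\dfrac1{2(\ell_i-\ell_j)^2}&\text{in setting (b)}.\end{cases}$$

In both settings, $Q_{ij}$ decreases as $\ell_j$ moves away from $\ell_i$ on either side. In (a), this follows because its derivative in $\ell_j$ is $(3\ell_i+\ell_j)/(\ell_i-\ell_j)^3$.

For $v\in\mathbb R^n$, we have

$$\begin{aligned}(Qv)_j-(Qv)_{j+1}={}&-\Big(2Q_{j,j+1}+\sum_{i<j}Q_{i,j+1}+\sum_{i>j+1}Q_{ij}\Big)(v_j-v_{j+1})\\&+\sum_{i<j}(Q_{ij}-Q_{i,j+1})(v_i-v_j)\\&+\sum_{i>j+1}(Q_{i,j+1}-Q_{ij})(v_{j+1}-v_i).\end{aligned}$$

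If $v$ is nonincreasing, the last two sums are nonnegative. Therefore, for small $h>0$, the matrix $I+hQ$ is stochastic and preserves nonincreasing vectors. The required bound on $h$ is uniform on compact subsets of $\mathcal O$.

**Step 3: a posterior martingale.** Let $\xi_\tau=\tau Y'+\beta_\tau$, where $\beta$ is an independent standard Brownian motion in $\mathcal V$. Let $(\mathcal G_\tau)$ be the filtration generated by $\xi$. In this filtration, $\xi$ is a continuous semimartingale with the covariations of standard Brownian motion.

Since $\|Y'\|$ is constant, Bayes' formula gives

$$\Gamma(\xi_\tau)=\mathrm E(P'\mid\mathcal G_\tau).$$

This is a bounded continuous martingale.

The complement of $\mathcal O$ is a finite union of submanifolds of codimension at least two. Given $Y'$, the process $\xi$ is Brownian motion with constant drift, so almost surely $\xi_\tau\in\mathcal O$ for all $\tau\ge1$. This is the classical non-collision property; see [19] and [24, Section 4.3].

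Apply Itô's product rule to $f_j(\xi_\tau)=\operatorname{tr}\{\Gamma(\xi_\tau)\Pi_j(\xi_\tau)\}$. There are three terms.

* The term $\operatorname{tr}(\Pi_j\,d\Gamma)$ is the increment of a local martingale $M_j$.
* In $\operatorname{tr}(\Gamma\,d\Pi_j)$, the first-order part vanishes because $\operatorname{tr}(\Pi_i\partial_a\Pi_j)=0$. By (6) and (7), the second-order part is $(Qf)_j\,d\tau$.
* The covariation is $\sum_a\operatorname{tr}(\partial_a\Gamma\,\partial_a\Pi_j)\,d\tau=-2(Qf)_j\,d\tau$. The terms containing $\partial_af_i$ vanish for the same reason.

Hence

$$df(\xi_\tau)=dM_\tau-Q(\xi_\tau)f(\xi_\tau)\,d\tau,\qquad\tau\ge1. \tag{8}$$

**Step 4: the terminal condition.** Define an adapted matrix process by $R'(\tau)=R(\tau)Q(\xi_\tau)$ and $R(1)=I$. Pathwise, $R(\tau)$ is a limit of products of matrices $I+hQ$. By Step 2, it is stochastic and preserves nonincreasing vectors.

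By (8), $R(\tau)f(\xi_\tau)$ is a local martingale. It is bounded, so

$$f(\xi_1)=\mathrm E\{R(\tau)f(\xi_\tau)\mid\mathcal G_1\}. \tag{9}$$

Almost surely $\xi_\tau/\tau\to Y'$. The gap assumption then gives $\sum_{j\le q}\Pi_j(\xi_\tau)\to P'$. In particular, $P'$ is $\mathcal G_\infty$-measurable, so $\Gamma(\xi_\tau)\to P'$ by martingale convergence. It follows that $\sum_{j\le q}f_j(\xi_\tau)\to q$. By (6),

$$f(\xi_\tau)\to e^{(q)},$$

where $e^{(q)}$ consists of $q$ ones followed by $n-q$ zeros.

Since $R(\tau)$ is stochastic, (9) and bounded convergence show that $f(\xi_1)$ is the $L^1$ limit of $\mathrm E\{R(\tau)e^{(q)}\mid\mathcal G_1\}$. These vectors lie in the closed convex cone $K_n$, so $f(\xi_1)\in K_n$ almost surely. Finally, $\xi_1$ has an everywhere positive density and $f$ is continuous on $\mathcal O$. ∎

Call $\varphi:\mathbb R^r\to\mathbb R$ a *test function* if it is smooth and bounded, has bounded gradient, and satisfies $\nabla\varphi\cdot v\ge0$ for all $v\in K_r$.

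**Lemma A.2.** *If random vectors $y,y'\in\mathbb R^r$ satisfy $\mathrm E\varphi(y)\le\mathrm E\varphi(y')$ for every test function, then they have a coupling with $y'-y\in K_r$ almost surely.*

*Proof.* Let $A$ be a nonempty closed set with $A+K_r\subset A$. The function $\{1-\mathrm{dist}(\cdot,A)/\epsilon\}_+$ is nondecreasing along $K_r$, and its mollifications are test functions. Passing to the limit gives $\Pr(y\in A)\le\Pr(y'\in A)$. For a closed partial order on a Polish space, this inequality on closed increasing sets is equivalent to the existence of an ordered coupling. This is Strassen's theorem [25, Theorem 1]. ∎

**Lemma A.3.** *Let $1\le k<n\le m$. Suppose that the last $n-k$ rows of $X_s\in\mathbb R^{n\times m}$ are standard Gaussian and independent of the first $k$ rows. Suppose also that the smallest singular value of the first $k$ rows tends to infinity in probability as $s\to\infty$. Then, in distribution,*

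$$(X_sX_s^T)^{-1}\to\mathrm{diag}\{0,(DD^T)^{-1}\}.$$

*Consequently, the $n-k$ smallest eigenvalues of $X_sX_s^T$ converge in distribution to $\mu$.*

*Proof.* Multiply $X_s$ on the right by an orthogonal matrix, depending only on its first $k$ rows, to obtain

$$\begin{pmatrix}A&0\\C&D\end{pmatrix},\qquad A\in\mathbb R^{k\times k}.$$

The matrix $(C,D)$ is standard Gaussian and independent of $A$. With $J=(-CA^{-1},I)$, block inversion gives

$$(X_sX_s^T)^{-1}=\mathrm{diag}\{(AA^T)^{-1},0\}+J^T(DD^T)^{-1}J.$$

The result follows because $A^{-1}\to0$ in probability. ∎

### A.2. Proof of Theorem 3.1

The case $k=0$ is trivial. By Lemma A.2, it suffices to compare expectations of test functions. We may therefore condition on $B$ and take $\zeta=1$. After a rotation, $B=PB$, where $P$ projects onto the first $k$ coordinates.

For $s\ge0$, put $X_s=e^{sP}X$, which multiplies the first $k$ rows of the data by $e^s$. Let $y(s)\in\mathbb R^n$ be the ordered log-eigenvalues of $S_s=X_sX_s^T$. Each $y_j$ is $2$-Lipschitz in $s$. Since $dS_s/ds=PS_s+S_sP$,

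$$y_j'(s)=2\operatorname{tr}\{P\,\Pi_j(X_s)\}$$

whenever $X_s\in\mathcal O$, which holds almost surely for each $s$. For a test function $\varphi$ on $\mathbb R^n$, Fubini's theorem gives

$$\mathrm E\varphi(y(s))-\mathrm E\varphi(y(0))=2\int_0^s\mathrm E\sum_j\partial_j\varphi(y(\sigma))\operatorname{tr}\{P\,\Pi_j(X_\sigma)\}\,d\sigma. \tag{10}$$

Fix $\sigma>0$. With $Z'$ an independent copy of $Z$, the matrix $X_\sigma$ has the law of $Y+Z$, where

$$Y=e^\sigma B+\sqrt{e^{2\sigma}-1}\;PZ'.$$

Almost surely, $Y$ has rank $k$ and its column space is the range of $P$.

Condition on $Y$. The law of $Z$ is invariant under rotations on both sides, so the expectation inside the integral in (10) is unchanged if $(Y,P)$ is replaced by the rotated pair $(Y',P')$. By Bayes' formula, $\mathrm E(P'\mid Y'+Z)=\Gamma(Y'+Z)$. The conditional expectation given $Y$ therefore equals

$$\mathrm E\big[\nabla\varphi\{\log\ell(Y'+Z)\}\cdot f(Y'+Z)\big],$$

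which is nonnegative by Lemma A.1(a). We have proved that

$$\mathrm E\varphi(y(0))\le\mathrm E\varphi(y(s))\qquad\text{for all }s\ge0. \tag{11}$$

A test function on $\mathbb R^{n-k}$, applied to the last $n-k$ coordinates, is a test function on $\mathbb R^n$. For such a function, let $s\to\infty$ in (11). Lemma A.3 yields

$$\mathrm E\varphi(\log\hat\lambda_{>k})\le\mathrm E\varphi(\log\mu),$$

and Lemma A.2 provides the coupling. The last assertion of the theorem is Lemma A.3 applied to $bB_0+Z$. ∎

### A.3. Proof of Theorem 3.6

The roots are unchanged under $(X,E)\mapsto(AX,AEA^T)$ for invertible $A$. As before, we may assume that $\Phi=I$, $\zeta=1$ and $B=PB$ is fixed.

Let $\varphi$ be a test function on $\mathbb R^n$. For a nonincreasing $h\in\mathbb R^n$, put $H=\mathrm{diag}(e^{h_1},\dots,e^{h_n})$. Let $\psi(h)$ be the expectation of $\varphi$ at the ordered log-roots of $\det(H-\lambda E)=0$. We claim that

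$$\psi(h+v)\ge\psi(h)\qquad\text{for all }v\in K_n. \tag{12}$$

The vectors $e^{(q)}$ generate $K_n$, so it suffices to take $v=se^{(q)}$. The case $q=n$ only rescales the roots.

For $q<n$, let $P_q=\mathrm{diag}(e^{(q)})$, $H_s=e^{sP_q}H$ and $N_s=H_s^{-1/2}EH_s^{-1/2}$. The $j$th largest root is $-1/\ell_j(-N_s)$. Its logarithmic derivative in $s$ is $\operatorname{tr}\{P_q\Pi_j(-N_s)\}$.

The density of $N_s$ is proportional to

$$\det(N)^{(\nu-n-1)/2}\exp\langle H_s/2,-N\rangle,$$

with a constant that depends on $H_s$ only through its determinant. Conjugate $H_s$ and $P_q$ by a common Haar matrix. The posterior mean of the rotated projection given $N$ is then $\Gamma(-N)$, in setting (b) with $Y=H_s/2$. The gap condition holds for $s>0$. The argument leading from (10) to (11), now with Lemma A.1(b), proves (12).

By the rotation invariance of $E$, the expectation of $\varphi$ at the log-roots for $(X_s,E)$ is $\mathrm E\psi(y(s))$. By (11), Lemma A.2 and (12), this is at least $\mathrm E\psi(y(0))$.

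The reciprocal roots are the eigenvalues of $E^{1/2}(X_sX_s^T)^{-1}E^{1/2}$. By Lemma A.3, the $n-k$ smallest roots converge in distribution to those of $\det(DD^T-\mu E_{22})=0$. Here $E_{22}\sim\mathrm{Wishart}_{n-k}(\nu,I)$ is the lower right block of $E$. Taking $\varphi$ to depend on the last $n-k$ coordinates and applying Lemma A.2 gives the coupling.

The same limit for $bB_0+Z$ gives sharpness. The proof of Corollary 3.3 below uses only these two facts. ∎

## Appendix B. Estimation of the effective rank

### B.1. A correlation lemma

Fix $a>-1$. Let $z=(z_1,\dots,z_q)$ be a possibly empty list with every $z_i>1/r$. Let $\pi_{r,z}$ be the law on $\{x_1>\dots>x_r>0,\ \sum_j x_j=1\}$ with density proportional to

$$w_z(x)\prod_jx_j^a\prod_{i<j}(x_i-x_j),\qquad w_z(x)=\prod_{i=1}^q\prod_{j=1}^r(z_i-x_j)_+ .$$

The shares determine $x$. Call a function *share-increasing* if it is nondecreasing for the coordinatewise order on $(t_1,\dots,t_{r-1})$, and define *share-decreasing* likewise.

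By (3), Schur-concave functions are share-decreasing. This applies to $w_z$, because a product $\prod_j\rho(x_j)$ with $\rho$ log-concave is Schur-concave. It also applies to $w_z/w_{z'}$ when $z\le z'$ coordinatewise. Indeed, $\log\{(z_i-x)/(z_i'-x)\}$ is concave for $x<z_i$, and we set the ratio to zero elsewhere.

The next lemma says that the shares are associated in the sense of [26].

**Lemma B.1.** *If $F$ and $G$ are bounded, measurable and share-increasing on the set where $\pi_{r,z}$ has positive density, then under that law*

$$\operatorname{Cov}(F,G)\ge\mathrm E\operatorname{Cov}(F,G\mid t_1)\ge0. \tag{13}$$

*Proof.* We use induction on $r$. For $r=1$ the law is a point mass and there is nothing to prove.

Given $x_1=t$, the vector $\bar x=(x_2,\dots,x_r)/(1-t)$ has law $\pi_{r-1,z(t)}$, where

$$z(t)=(z_1,\dots,z_q,t)/(1-t).$$

The shares of $\bar x$ are $t_2,\dots,t_{r-1}$. By induction, the conditional covariance is nonnegative.

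Now let $t<t'$ be possible values of $x_1$, so that $z(t)\le z(t')$. The density of $\pi_{r-1,z(t)}$ relative to $\pi_{r-1,z(t')}$ is proportional to $w_{z(t)}/w_{z(t')}$, which is bounded and share-decreasing. Write $F$ as a function of $(t,\bar x)$. Using first its monotonicity and then the induction hypothesis,

$$\int F(t,\bar x)\,d\pi_{r-1,z(t)}\le\int F(t',\bar x)\,d\pi_{r-1,z(t)}\le\int F(t',\bar x)\,d\pi_{r-1,z(t')}.$$

Thus $\mathrm E(F\mid t_1)$ is nondecreasing in $t_1$, and so is $\mathrm E(G\mid t_1)$. Their covariance is nonnegative, and the law of total covariance gives (13). ∎

### B.2. Proof of Theorem 3.5

By Theorem 3.1 and Proposition 2.1, we can couple the data with $\mu$ so that $t_{k+j}(\hat\lambda)\le t_j(\mu)$ for all $j$. Each $G_q$ is decreasing. It therefore suffices to treat pure noise, and after relabelling the dimensions we take $k=0$.

Put $a=(m-n-1)/2$. The eigenvalues have density proportional to

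$$\prod_j\hat\lambda_j^a\,e^{-\hat\lambda_j/2}\prod_{i<j}(\hat\lambda_i-\hat\lambda_j).$$

Fix $q$, and write

$$\Lambda=\sum_{j>q}\hat\lambda_j,\qquad z_i=\hat\lambda_i/\Lambda\quad(i\le q),\qquad x=\hat\lambda_{>q}/\Lambda.$$

The vectors $z$ and $(t_1,\dots,t_q)$ determine each other. Integrating out $\Lambda$ leaves a factor that depends only on $z$. Hence $x$ has conditional law $\pi_{n-q,z}$ given $t_1,\dots,t_q$.

The normalized spectrum of an $(n-q)\times(m-q)$ noise matrix has law $\pi_{n-q,\varnothing}$, with the same exponent $a$. The relative density of $\pi_{n-q,z}$ is proportional to the share-decreasing function $w_z$. By Lemma B.1, $t_{q+1}=x_1$ is conditionally stochastically smaller than the first share of that noise matrix. Equivalently,

$$C_q(u):=\Pr(p_q\le u\mid t_1,\dots,t_q)\le u,\qquad0\le u\le1.$$

These conditional distribution functions are continuous. Therefore $U_q=C_q(p_q)$ is uniform and independent of $t_1,\dots,t_q$, and hence of $U_0,\dots,U_{q-1}$. Moreover, $U_q\le p_q$.

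Returning to general $k$, the event $\tilde k\ge k+j$ is empty if $k+j>n-1$. Otherwise it forces $U_k,\dots,U_{k+j-1}\le\alpha$, so its probability is at most $\alpha^j$. Summing over $j$ bounds the expectation. ∎

### B.3. Proofs of Corollaries 3.3 and 3.4

Under the coupling of Theorem 3.1, $T(\hat\lambda_{>k})\le T(\mu)$. The set $\{T>c\}$ is open, so the convergence in that theorem gives

$$\liminf_{b\to\infty}\Pr\{T(\hat\lambda_{>k})>c\}\ge\Pr\{T(\mu)>c\}.$$

This proves Corollary 3.3.

Under the same coupling, (2) shows that each increment of $l_p-\mathrm{pen}$ beyond $k$ is at most the corresponding increment of (4). Suppose that $\hat k>k$. The observed criterion at $\hat k$ is at least its value at every $q$ with $k\le q<\hat k$. The same is then true of (4), so $\hat k_0\ge\hat k$. This gives the upper bound in Corollary 3.4.

For $k=0$, equality is immediate. For $k\ge1$, take $B=bB_0$ and let $b\to\infty$. Then $t_k(\hat\lambda)\to1$, so $l_p(k)-l_p(k-1)\to\infty$ in probability. Since $l_p$ is nondecreasing, $\Pr(\hat k\ge k)\to1$.

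The later increments converge jointly in distribution to those of (4). Ties in (4) have probability zero, because each share has a continuous law given the preceding ones. Hence $\hat k\to\hat k_0$ in distribution, and the bound is attained in the limit. ∎

### B.4. Proof of Proposition 3.2

Let $B_0=\mathrm{diag}(1,1,1,0,0)$. Let $\bar t$ be the share $t_4$, viewed as a function of the data matrix, minus its mean at $b=0$. With $\|\cdot\|$ the Frobenius norm,

$$\mathrm E\,\bar t(bB_0+Z)=e^{-b^2\|B_0\|^2/2}\sum_{j\ge0}\frac{b^j}{j!}\,\mathrm E\{\bar t(Z)\langle B_0,Z\rangle^j\}.$$

We may replace $\langle B_0,Z\rangle^j$ by its average over $Z\mapsto UZV^T$. The odd terms then vanish. The terms $j=0$ and $j=2$ also vanish, because their averages are multiples of $\|Z\|^j$, which is independent of $\bar t(Z)$.

The invariant quartic forms are spanned by $\|Z\|^4$ and

$$\mathcal H(Z)=\operatorname{tr}\{(ZZ^T)^2\}-\frac{m+n+1}{mn+2}\|Z\|^4 .$$

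The form $\mathcal H$ has mean zero on spheres. Symmetry in $(B,Z)$ and the identity $\mathrm E\langle B,Z\rangle^4=3\|B\|^4$ therefore give

$$\mathrm E_{U,V}\langle B,UZV^T\rangle^4=c_0\|B\|^4\|Z\|^4+c_1\mathcal H(B)\mathcal H(Z).$$

To find the sign of $c_1$, multiply by $\mathcal H(B)\mathcal H(Z)$ and average over independent standard Gaussian $B$ and $Z$. This yields

$$c_1\{\mathrm E\mathcal H(Z)^2\}^2=\big\|\mathrm E\{\mathcal H(Z)Z^{\otimes4}\}\big\|^2.$$

The tensor on the right is nonzero, since pairing it with the coefficients of $\mathcal H$ gives $\mathrm E\mathcal H(Z)^2>0$. Hence $c_1>0$.

Let $x$ be the normalized spectrum of $ZZ^T$. For some $c_2>0$, we obtain

$$\mathrm E\,\bar t(bB_0+Z)=c_2\,b^4\,\mathcal H(B_0)\operatorname{Cov}\Big(t_4(x),\sum_jx_j^2\Big)+O(b^6).$$

Applying (13) three times bounds this covariance below by the mean conditional covariance given $t_1,t_2,t_3$. That is positive, because both functions are then strictly increasing in the nondegenerate variable $t_4$. Finally,

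$$\mathcal H(B_0)=3-\frac{11}{27}\cdot9=-\frac23<0,$$

so the expectation is negative for all sufficiently small $b>0$. ∎
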